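# Tight Bounds for Online Set Cover with Set Requests and Arbitrarily Many Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online set cover with set requests, subsets of $n$ resources arrive online and must be covered by $m$ capacitated facilities that are known in advance. Given a bound on the optimal cost, the algorithm of Bhawalkar, Gollapudi and Panigrahi loses factors poly-logarithmic in $m$, $n$ and the number of requests, in both cost and congestion. We determine how far the dependence on $m$ can be removed. With the cost bound, the best polynomial-time guarantee in terms of $n$ alone is $\Theta(\sqrt n)$ for cost and, unless NP = RP, $\Theta(\log^2 n)$ for congestion. One deterministic algorithm attains both. Without the cost bound, the problem is much harder, although the two versions were stated to be equivalent. For costs in $[1,\Delta]$ and $\nu=\min\{m,n\}$, a cost ratio of $\alpha$ then forces congestion $\Omega(\log\nu+\min\{\nu,\log(m\Delta)/\log(\alpha\nu)\})$. This is tight for $\alpha\ge 8\nu^3$ if computation is unrestricted.

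**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Online Algorithms, Set Cover, Load Balancing, Lower Bounds

## 1 Introduction

Many online allocation problems involve few kinds of goods and a great many suppliers. A market for $n$ services may offer exponentially many bundles, and a computing platform may have millions of workers who share a few dozen skills. Guarantees that grow with the number of suppliers can be weak in such settings. We ask whether this growth is necessary for the Cover-SetReq problem of Bhawalkar, Gollapudi and Panigrahi [6], a capacitated generalization of online set cover [1].

The offline input consists of a set $U$ of $n\ge2$ *resources* and $m\ge2$ *facilities* $S_1,\dots,S_m\subseteq U$. Facility $j$ has a cost $c_j>0$ and a positive integer capacity $t_j$. At most $k$ nonempty *requests* $R_i\subseteq U$ arrive online. Each must be irrevocably assigned to open facilities whose union contains it. The algorithm pays once for each facility it opens. The *congestion* of facility $j$ is the number of requests assigned to it, divided by $t_j$. A solution is *feasible* if no congestion exceeds 1, and we consider only sequences that have a feasible solution.

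We distinguish two versions of the problem.

- **With a cost bound.** The algorithm is given a number $\mathbf C$, with the promise that some feasible solution OPT costs at most $\mathbf C$.
- **Without a cost bound.** Here $\mathbf C$ denotes the least cost of a feasible solution, and the algorithm is not told its value.

An algorithm is $(\alpha,\beta)$-competitive if, on every sequence fixed in advance, its expected cost is at most $\alpha\mathbf C$ and its expected maximum congestion is at most $\beta$.

With a cost bound, the randomized algorithm of [6] has
$$\alpha=O(\log(mn)\log(kmn)),\qquad \beta=O(\log n\,(\log m+\log\log n)\log(kmn)).$$
That paper makes two accompanying assertions. The first is that the $\Omega(\log m)$ lower bound for restricted assignment applies to congestion. The second is that a doubling search makes the two versions equivalent. We show that the first fails when $m$ is much larger than $n$, and that the second fails even for singleton requests.

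Our main result gives the optimal polynomial-time guarantee when $m$ and $k$ are unrestricted.

▶ **Theorem 1.** *The following hold for Cover-SetReq with a cost bound, in the worst case over all $m$ and $k$.*

*(a) A deterministic polynomial-time algorithm has $\alpha=O(\sqrt n)$ and $\beta=O(\log^2n)$. If requests are known to have size at most $r$, then $\beta=O(\log n\log 2r)$.*

*(b) Every randomized algorithm has $\alpha=\Omega(\sqrt n)$ whatever its congestion, and $\beta=\Omega(\log n)$ whatever its cost, even for $r=1$.*

*(c) There is a constant $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm has $\beta\le c\log^2n$ for all large $n$, whatever its cost.*

For $m=2^{\Theta(n)}$, both bounds of [6] are at least quadratic in $n$, and treating each resource separately gives $(O(n),n)$. Part (a) improves the congestion exponentially. For $r=1$, it also shows that restricted assignment of unit jobs of $n$ known types, with known optimal makespan, has competitive ratio $O(\log n)$ on any number of machines.

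The improved congestion does not require giving up poly-logarithmic cost.

▶ **Theorem 2.** *Given a cost bound and $k$, a randomized polynomial-time algorithm has $\alpha=O(\log m\log(kmn))$, and congestion $O(\log^2n)$ in every execution.*

Without the cost bound, no such result is possible.

▶ **Theorem 3.** *Consider Cover-SetReq without a cost bound, with at most $m$ facilities, at most $n$ resources, and costs in $[1,\Delta]$. Let $\nu=\min\{m,n\}$ and $\alpha\ge1$. Every $(\alpha,\beta)$-competitive randomized algorithm has*
$$\beta=\Omega\left(\log\nu+\min\left\{\nu,\ \frac{\log(m\Delta)}{\log(\alpha\nu)}\right\}\right),$$
*even for singleton requests. If $\alpha\ge8\nu^3$, a deterministic algorithm with unrestricted computation matches this bound up to a constant factor.*

For example, take unit costs, $m=2^n$ and $\alpha=8n^3$. With unrestricted computation, the optimal congestion is $\Theta(n/\log n)$ without the cost bound and $\Theta(\log n)$ with it (see Section 5).

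The two bounds in Theorem 1(b) are known from uncapacitated set cover (see [10, 13]) and from load balancing [4]. We include their short proofs because we reuse the constructions. For the cost in terms of both $m$ and $n$, Korman [14] gives an $\Omega(\log m\log n)$ lower bound for polynomial-time algorithms, under a complexity assumption. Following Doron-Arad and Naor [10], Levin [15] recently proved this bound unconditionally, up to doubly logarithmic factors. The closest predecessor of Theorem 3 is an example of Bhaskar and Fleischer [5] for unrelated machines with startup costs. We borrow its alternating request pattern and extend it to unit costs.

**Our Techniques.** The usual $\log m$ term comes from an exponential potential [2] that must keep every facility from being overloaded. We allow overloads in a *virtual* assignment. We weight the potential so that, for each resource, the total demand on overloaded facilities is tiny compared with a reserve of capacity that is cheap to buy in advance. This demand is then diverted to the reserve. The weights and the diversion are what remove $m$.

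To bound the cost, we adapt the $\sqrt n$ threshold argument for universal set cover [13] to hard capacities. We scan the facilities by cost per unit of capacity and buy a base family that can fractionally replace any other facility on all but $\sqrt n$ of its resources. The remaining resources save up for their own facilities. Both mechanisms run inside the dual-ascent form of the greedy algorithm [8, 12]. Including the costs in the potential follows [3, 6].

**Roadmap.** Section 2 describes the algorithm of Theorem 1, and Section 3 analyzes it. Section 4 proves the matching lower bounds. Section 5 proves Theorem 3, and the appendix proves Theorem 2.

## 2 Description of the Algorithm

Discard the facilities of cost above $\mathbf C$, and scale so that $\mathbf C=1$. The *rate* of facility $j$ is $\omega_j=c_j/t_j$. Number the facilities in nondecreasing order of rate. All prefixes refer to this order. For a family $J$ we write $c(J)=\sum_{j\in J}c_j$, and similarly for other weights.

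**The Base Facilities.** Start with $B=\emptyset$ and scan the facilities in order. For facility $j$, let
$$D_j=\Big\{u\in S_j:\ \sum_{b\in B:\ b<j,\ u\in S_b}c_b<1\Big\},$$
and add $j$ to $B$ if $|D_j|>\sqrt n$. Open all facilities in $B$.

**Reserves and Tickets.** Call a facility *cheap* if its cost is at most $1/n$. List the cheap facilities containing a resource $u$. The *reserve* $Q_u$ is the shortest prefix of this list of total cost at least $1/n$, or the whole list if there is no such prefix. Let $T_u$ be the total capacity of $Q_u$. Open all reserves.

Every facility $j$ that belongs to some reserve issues $t_j$ *tickets* in total. In nondecreasing order of $T_u$, each resource $u$ takes $\lfloor T_u/n\rfloor$ unclaimed tickets from facilities in $Q_u$. This is possible because earlier resources have taken at most $(n-1)T_u/n$ tickets.

**Weights and Prices.** The weight of facility $j$ is
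$$\mu_j=c_j+\frac1n\sum_{u:\,j\in Q_u}\frac{t_j}{T_u}.$$
Let $H=1+\frac12+\dots+\frac1r$, where $r=n$ if no better bound on the request size is known. Let $A=1+1/(4H)$.

A facility may be selected for a request in *shared* mode, in *individual* mode, or in both. Its *virtual congestion* $L_j$ is the number of requests for which it was selected in shared mode, divided by $t_j$. Define the potential and the prices by
$$\Phi=\sum_j\mu_j\big(A^{L_j}-1\big),\qquad \pi_j=\mu_jA^{L_j}\big(A^{1/t_j}-1\big).\tag{1}$$
A shared selection of $j$ increases $\Phi$ by exactly $\pi_j$. Facility $j$ is *exhausted* once it has been selected in individual mode for $t_j$ requests.

**Serving a Request.** Each $u\in R_i$ has a *share* $v_{iu}$, which grows while $R_i$ is processed. The *credit* $W_u$ is $1/n$ plus all shares of $u$ so far, including the current one. The *level* of $u$ is the largest of $1,\frac12,\frac14,\dots$ that is at most $W_u$. The *candidate* of $u$ is the first unexhausted facility that contains $u$ and costs at most the level of $u$, if one exists.

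---

**Algorithm 1** Selecting Facilities for a Request $R_i$

Prices, and the sets of open and exhausted facilities, stay fixed until Step 2.

1. Start all shares at 0, and raise the shares of uncovered resources at unit rate. Process the following events one at a time until $R_i$ is covered.
   - The shares of the uncovered resources in an open facility $j$ sum to $\pi_j$. Select $j$ in shared mode. It covers these resources.
   - An uncovered resource $u$ has a candidate $j$ with $v_{iu}\ge\omega_j$. Select $j$ in individual mode. It covers $u$.
2. Open the selected facilities, and update virtual congestions and exhaustion.

---

Every requested resource lies in some facility of cost at most 1. That facility is either exhausted, and hence open, or eventually ensures that the resource has a candidate. So Step 1 terminates. It involves at most $r$ selections and $O(r\log n)$ changes of level, and takes polynomially many arithmetic operations.

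**Diversion.** Let $\Lambda$ be the least positive integer with
$$A^\Lambda-1\ge9n^3\Lambda.\tag{2}$$
If $A=1+1/a$ with $a\ge1$, then $A^a\ge2$, so $\Lambda=O(a\log(an))$. In our case, $\Lambda=O(H\log n)$.

The request is assigned to every facility selected in individual mode. It is also assigned to every facility selected in shared mode whose updated virtual congestion is at most $\Lambda$. Any resource that is still unserved spends one of its tickets, and the request is assigned to the issuer of that ticket. Diversion has no effect on the subsequent run of Algorithm 1.

## 3 Analysis of the Algorithm

We first record the properties of the offline steps.

▶ **Lemma 4.** *The base costs at most $2\sqrt n$, and the reserves cost at most 2 in total. Every family $J$ has $\mu(J)\le c(J)+1$. If $j$ is cheap and $u\in S_j$, then $t_j\le n\mu_jT_u$.*

**Proof.** Fix $u$. The facilities $j\in B$ with $u\in D_j$ cost less than 2 in total, since all but the last together cost less than 1. Hence $\sqrt n\,c(B)\le\sum_{j\in B}c_j|D_j|\le2n$. Each reserve costs at most $2/n$. The bound on $\mu(J)$ holds because each resource contributes at most $1/n$ to $\sum_j(\mu_j-c_j)$.

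The last claim is immediate if $j\in Q_u$. Otherwise $c(Q_u)\ge1/n$, and $j$ comes after all of $Q_u$. Then $c_j/t_j\ge c(Q_u)/T_u\ge1/(nT_u)$, and the claim follows from $\mu_j\ge c_j$. ◀

**Total Value of the Shares.** Let $\pi_{ij}$ be the price of $j$ when $R_i$ arrives.

▶ **Lemma 5.** *If $j$ is open when $R_i$ arrives, then $\sum_{u\in S_j\cap R_i}v_{iu}\le H\pi_{ij}$.*

**Proof.** Let $v$ be the $l$-th largest of these shares. At every time before $v$, at least $l$ resources of $S_j\cap R_i$ are uncovered, and their shares sum to at most $\pi_{ij}$. Hence $v\le\pi_{ij}/l$. Sum over $l\le r$. ◀

From now on, $L_j$, $\pi_j$ and $\Phi$ denote final values. Prices never decrease, and Bernoulli's inequality gives
$$t_j\pi_{ij}\le t_j\pi_j\le(A-1)\mu_jA^{L_j}.\tag{3}$$

▶ **Lemma 6.** *The sum $V$ of all shares satisfies $\Phi\le V\le9\sqrt n$.*

**Proof.** The price of each shared selection equals the sum of the shares of the resources it covers. So $\Phi\le V$.

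For each pair $(i,u)$ with $u\in R_i$, fix a facility $j$ containing $u$ that OPT uses for $R_i$. We divide the pairs into three categories.

*Category 1: $j$ is open when $R_i$ arrives.* OPT uses $j$ for at most $t_j$ requests. By Lemma 5, the shares in this category sum to at most $H\sum_{j\in\mathrm{OPT}}t_j\pi_j$.

*Category 2: $j$ is not open and $u\notin D_j$.* The base facilities that precede $j$ and contain $u$ cost at least 1 in total. So for fixed $i$ and $j$, the shares in this category sum to at most
$$\sum_{b\in B,\ b<j}c_b\sum_{u\in S_b\cap R_i}v_{iu}\le H\sum_{b\in B,\ b<j}c_b\pi_b .$$
For $b<j$, the ordering by rate gives $t_jc_b\le c_jt_b$. The whole category therefore contributes at most
$$H\sum_{b\in B}\pi_b\sum_{j\in\mathrm{OPT},\ j>b}t_jc_b\le H\sum_{b\in B}t_b\pi_b .$$

*Category 3: $j$ is not open and $u\in D_j$.* Then $j$ is unexhausted, and $|D_j|\le\sqrt n$ because $j\notin B$. Once $W_u\ge2c_j$, the level of $u$ is at least $c_j$, so $u$ has a candidate of rate at most $\omega_j$. Thus $v_{iu}$ grows only while $v_{iu}<\omega_j$ or $W_u<2c_j$. For fixed $j$ and $u$, the total growth over all requests is at most $t_j\omega_j+2c_j=3c_j$. This category contributes at most $3\sqrt n$.

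Adding the three bounds, and using (3), $H(A-1)=\frac14$ and Lemma 4, we obtain
$$V\le3\sqrt n+\tfrac14\big(2\Phi+\mu(\mathrm{OPT})+\mu(B)\big)\le3\sqrt n+\tfrac12V+\tfrac14\big(3+2\sqrt n\big).$$
Hence $V\le7\sqrt n+\frac32\le9\sqrt n$. ◀

**Cost and Congestion.** The shares pay for everything that is opened online.

▶ **Lemma 7.** *The total cost is at most $33\sqrt n$.*

**Proof.** Apart from the base and the reserves, facilities are opened only by individual selections. An exhausted facility $j$ was selected by at least $t_j$ shares, each at least $\omega_j$. So the exhausted facilities cost at most $V$ in total.

Suppose $u$ selects $j$ at level $\lambda$, and $j$ is never exhausted. Then $j$ remains the candidate of $u$ for as long as its level is $\lambda$. Each pair $(u,\lambda)$ therefore accounts for at most one such facility, of cost at most $\lambda$. These facilities cost at most $2\sum_uW_u=2+2V$. The total is at most $2\sqrt n+4+3V\le33\sqrt n$. ◀

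▶ **Lemma 8.** *If $\Phi\le9n$, no resource runs out of tickets.*

**Proof.** The function $(A^L-1)/L$ is increasing for $L>0$. By (2), a facility with $L_j>\Lambda$ satisfies $9n^3L_j\le A^{L_j}-1$. Such a facility is cheap, since otherwise it alone would contribute more than $9n^2$ to $\Phi$. By Lemma 4, the number of tickets that $u$ needs is at most
$$\sum_{j:\ u\in S_j,\ L_j>\Lambda}t_jL_j\le nT_u\sum_j\mu_j\frac{A^{L_j}-1}{9n^3}=\frac{T_u\Phi}{9n^2}\le\frac{T_u}{n}.$$
This number is an integer, so it is at most $\lfloor T_u/n\rfloor$. ◀

Facility $j$ serves at most $t_j$ requests in individual mode, at most $\Lambda t_j$ in shared mode, and at most $t_j$ through tickets. Its congestion is at most $\Lambda+2=O(\log n\log2r)$. This proves Theorem 1(a).

## 4 Lower Bounds with a Cost Bound

All facilities in this section have unit cost.

**The Cost.** Let $s=\lfloor\sqrt n\rfloor$. The resources are $[s]\times[s]$, and there is one facility for the graph of each function $f:[s]\to[s]$.

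▶ **Lemma 9.** *Let $f$ be uniformly random, and reveal $(1,f(1)),\dots,(s,f(s))$ in order. An online algorithm that covers each resource on arrival picks at least $s/2$ facilities in expectation.*

**Proof.** Let $N$ be the final number of facilities picked. Each resource is already covered on arrival with probability at most $\mathbb E[N]/s$. Hence $\mathbb E[N]\ge s-\mathbb E[N]$. ◀

With singleton requests, capacities $s$ and $\mathbf C=1$, this gives $\alpha\ge s/2$.

**The Congestion.** We place a set cover instance at every node of the halving tree of [4], in the spirit of the reduction in [14]. Cyclic shifts let the offline solution use the facilities evenly.

Let $F_0,\dots,F_{M-1}$ be subsets of a nonempty ground set $E$, and let $\kappa$ and $h$ be positive integers.

- The resources are triples $(w,\sigma,e)$, where $w$ is a binary string of length less than $h$, $\sigma\in\mathbb Z_M$ and $e\in E$.
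- The facilities are pairs $(z,\tau)\in\{0,1\}^h\times\mathbb Z_M$, each of capacity $\kappa$. Facility $(z,\tau)$ contains $(w,\sigma,e)$ if $w$ is a prefix of $z$ and $e\in F_{\sigma+\tau}$.

Let $\mathbf C$ be the number of facilities. Choose $z^*\in\{0,1\}^h$ uniformly, and let $w_d$ be its prefix of length $d$. Stage $d=0,\dots,h-1$ presents $2^{h-d-1}$ copies of the request $\{w_d\}\times\{\sigma\}\times E$ for every $\sigma$.

Call a facility $(z,\tau)$ assigned to such a request *useful* if $z$ extends $w_d$. The useful facilities of a request yield a cover of $E$ by the sets $F_{\sigma+\tau}$. Let $Z$ be the smallest number of useful facilities that the algorithm assigns to any request.

▶ **Lemma 10.** *If $\kappa$ sets suffice to cover $E$, then every such sequence is feasible, and the expected maximum congestion of the algorithm is at least $h\,\mathbb E[Z]/(2\kappa)$.*

**Proof.** Let $X\subseteq\mathbb Z_M$ index a cover of size at most $\kappa$. Exactly $2^{h-d-1}$ strings $z$ extend $w_d$ but not $w_{d+1}$. For each $\sigma$, match the copies of the request in stage $d$ to these strings. Serve the copy matched to $z$ by $\{(z,x-\sigma):x\in X\}$. Each facility is used in at most one stage, and at most $\kappa$ times.

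Now consider a useful assignment made by the algorithm in stage $d$. Given the history, $z^*$ is uniform among the $2^{h-d}$ extensions of $w_d$. So the assigned facility has first coordinate $z^*$ with probability $2^{d-h}$. Stage $d$ has at least $M2^{h-d-1}Z$ useful assignments. Hence the facilities $(z^*,\tau)$ receive at least $hM\,\mathbb E[Z]/2$ assignments in expectation. Their total capacity is $M\kappa$. ◀

Taking $M=|E|=\kappa=1$ and $h=\lfloor\log_2\nu\rfloor$ gives
$$\beta\ge\tfrac12\lfloor\log_2\nu\rfloor,\qquad \nu=\min\{m,n\},\tag{4}$$
for singleton requests. This completes the proof of Theorem 1(b). The construction needs a resource for every internal node of the tree, which is why it gives $\log\nu$ and not $\log m$.

For part (c), we use the hardness of set cover [16, 9]. There is a constant $c_0>0$ for which the following problem is NP-hard: given $\kappa$ and a set system with at most $N$ elements and at most $N$ sets, distinguish whether some cover has size at most $\kappa$ or every cover has size more than $c_0\kappa\log_2N$.

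**Proof of Theorem 1(c).** Apply the construction with $h=\lceil\log_2N\rceil$. It has polynomial size, and $n\le2N^3$. Run the online algorithm up to its time bound, and accept if it yields a cover of size at most $c_0\kappa\log_2N$. A no-instance is never accepted.

On a yes-instance, Lemma 10 and Markov's inequality give $Z\le4\kappa\beta/h$ with probability at least $1/2$. If $\beta\le(c_0/64)\log_2^2n$, this is at most $c_0\kappa\log_2N$. Such an algorithm therefore implies NP = RP. ◀

The same constructions show that two features of the model are essential for Theorem 1(a).

▶ **Proposition 11.** *Even with a cost bound, and whatever the cost ratio, the worst-case congestion of a randomized algorithm is*

*(i) $\Omega(n)$ if the facilities containing a resource are revealed only when it is first requested;*

*(ii) $\Omega(\sqrt n)$ if the resources of a request are revealed one at a time and each must be served immediately.*

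**Proof.** (i) The sequence behind (4) requests only $h$ distinct resources. Take $h=n$, keep only these resources, and name them by their stages.

(ii) Give the $m$ facilities of Lemma 9 capacity $2t$, and let $\mathbf C=m$. Present $k=mt$ requests, each the graph of an independent random function. For large $t$, the sequence is infeasible with probability at most $1/(4m)$. Let the algorithm continue by any rule if the sequence becomes infeasible.

By Lemma 9, the expected number of assignments is at least $ks/2$. Infeasible sequences contribute at most $k/4$ to this expectation. The total capacity is $2k$, so $\beta\ge s/8$. ◀

## 5 The Problem without a Cost Bound

When the optimal cost rises, the offline solution can move old requests to newly bought facilities and reuse the capacity they occupied. An online algorithm cannot do this.

**The Lower Bound.** Let $P\ge1$ and $K\ge16\alpha P^2$ be integers. The resources are $u_1,\dots,u_P$ and $u'_1,\dots,u'_P$. A *hub* of cost 1 and capacity $t$ provides $u_1,\dots,u_P$. For each $p\in[P]$, *group* $p$ consists of identical facilities providing $\{u_p,u'_p\}$, with total cost $K^p$ and total capacity $2t$. We use two variants.

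- In the *weighted* variant, each group is a single facility and $t=1$.
- In the *unit-cost* variant, group $p$ has $K^p$ facilities and $t=K^P$.

For $p=1,\dots,P$, the sequence has $t$ requests $\{u_p\}$ followed by $t$ requests $\{u'_p\}$. It is feasible, since the groups can serve everything.

▶ **Lemma 12.** *An algorithm with cost ratio $\alpha$ has expected maximum congestion at least $P/4$ on this sequence.*

**Proof.** Stop after the requests for $u_p$. The hub can serve these, and the earlier groups can serve all earlier requests. This solution costs at most $2K^{p-1}$, so the algorithm's expected cost at this point is at most $2\alpha K^{p-1}$. By Markov's inequality, it has opened more than a $1/(4P)$ fraction of group $p$ with probability at most $8\alpha P/K\le1/(2P)$.

With probability at least $1/2$, this happens for no $p$. In that case, either some facility has congestion above $P$, or each group $p$ serves at most $P\cdot2t/(4P)=t/2$ of the requests for $u_p$. The latter forces congestion at least $P/2$ on the hub. ◀

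In the weighted variant, $m=P+1$ and $n=k=2P$, whatever the value of $\alpha$. So no algorithm has a cost ratio bounded by any function of $k,m,n$ together with congestion $o(\min\{k,m,n\})$. In particular, the guarantee of [6] does not extend to this version.

To prove the lower bound in Theorem 3, take
$$K=\lceil16\alpha\nu^2\rceil,\qquad P=\min\big\{\lfloor\nu/2\rfloor,\ \lfloor\log_K\max\{\Delta,m/2\}\rfloor\big\}.$$
Suppose $P\ge1$. If $\Delta\ge m/2$, use the weighted variant, whose costs are at most $K^P\le\Delta$. Otherwise use the unit-cost variant, which has at most $2K^P\le m$ facilities. Since $\max\{\Delta,m/2\}\ge\sqrt{m\Delta/2}$, we have
$$P+1=\Omega\big(\min\{\nu,\ \log(m\Delta)/\log(\alpha\nu)\}\big).$$
Lemma 12 and (4) give the claimed bound. If $P=0$, then (4) alone suffices.

**A Matching Algorithm.** Assume $\alpha\ge8\nu^3$, and now set $K=\alpha/(4\nu^2)$, so that $K\ge\alpha^{1/3}\ge2$. For $p\ge0$, list the facilities that contain $u$ and cost at most $K^p$, in order of rate. Let $Q_{u,p}$ be the shortest prefix of total cost more than $nK^p$, or the whole list if there is none. Let $O_p$ be the union of all $Q_{u,q}$ with $u\in U$ and $q\le p$. Then
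$$c(O_p)\le\sum_{q\le p}\min\{m,n(n+1)\}K^q\le4\nu^2K^p.$$

When a request arrives, the algorithm computes the optimal cost of the sequence so far. It opens $O_p$ for the least $p\ge0$ such that this cost is at most $K^p$. Its cost ratio is at most $4\nu^2K=\alpha$.

▶ **Lemma 13.** *A sequence with optimal cost at most $K^p$ can be served by $O_p$ with congestion at most 2.*

**Proof.** Keep the assignments of OPT to facilities in $O_p$. Give every $b\in O_p$ another $t_b$ units of capacity, each of value $\omega_b$.

Suppose OPT uses $j\notin O_p$ for $R_i$, and let $u\in S_j\cap R_i$. Then $Q_{u,p}$ costs more than $nK^p$, and all its rates are at most $\omega_j$. Serve $u$ with an unused extra unit from $Q_{u,p}$. The total value of all units used in this way is at most $n\sum_{j\in\mathrm{OPT}}t_j\omega_j\le nK^p$. So $Q_{u,p}$ never runs out. ◀

A *phase* is a maximal run of requests with the same open family. The number of phases is at most
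$$P^*=\min\{m,\ 1+\lceil\log_K(m\Delta)\rceil\}.$$
Restarting a load balancing algorithm in each phase would multiply the congestion by $P^*$. Keeping one potential throughout makes the loss additive.

▶ **Lemma 14.** *The requests can be assigned online to the open facilities with congestion $O(P^*+\log\nu)$.*

**Proof.** Use the prices (1) with $A=5/4$ and weights $\mu_j$ specified below. For each request, select in shared mode an open cover of minimum total price. Let $\Psi=\sum_j\mu_jA^{L_j}$, summed over all facilities that are eventually opened.

Suppose $\Psi$ rises from $\Psi_0$ to $\Psi_1$ during a phase. Compare the selected covers with those of Lemma 13, applied at the end of the phase. By (3),
$$\Psi_1-\Psi_0\le2(A-1)\Psi_1=\Psi_1/2.$$
So $\Psi$ at most doubles in each phase.

If $m\le n$, let $\mu_j=1$ and use the selected covers as they are. Then $\Psi\le2^{P^*}m$, and the lemma follows.

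Otherwise, let $T_u$ be the current total capacity of the open facilities containing $u$. When $j$ is opened, set $\mu_j=\max_{u\in S_j}t_j/T_u$, using the values for the new phase. The weights created in one phase sum to at most $n$, so $\Psi\le2^{P^*}nP^*$. Since $T_u$ never decreases, $t_j\le\mu_jT_u$ holds from then on for all $u\in S_j$.

In each phase, issue fresh tickets as in Section 2, taking the reserve of $u$ to be all open facilities that contain it. Apply diversion with the least positive integer $\Lambda$ such that $A^\Lambda-1\ge2^{P^*}n^2P^*\Lambda$. Then $\Lambda=O(P^*+\log n)$. At any time, the number of tickets that $u$ has needed is at most
$$\sum_{j:\ u\in S_j,\ L_j>\Lambda}t_jL_j\le\frac{T_u\Psi}{2^{P^*}n^2P^*}\le\frac{T_u}{n}.$$
So the tickets of the current phase suffice, and the congestion is at most $\Lambda+P^*$. ◀

Lemma 14 gives congestion $O(\log\nu+\min\{m,\log(m\Delta)/\log\alpha\})$. The next lemma replaces $m$ by $n$ in the minimum when $n<m$.

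▶ **Lemma 15.** *Without a cost bound, a deterministic algorithm with unrestricted computation is $(4n,n)$-competitive.*

**Proof.** Treat each resource $u$ separately, with its own copy of all capacities. Whenever the number of requests containing $u$ exceeds the capacity opened for $u$, find the least integer $b\ge0$ for which cost $2^b$ buys enough capacity. Open a family of facilities containing $u$ with maximum capacity subject to this cost.

The value of $b$ increases each time, and $2^b\le2\mathbf C$. So $u$ accounts for cost at most $4\mathbf C$ and congestion at most 1. ◀

Since $\log(\alpha\nu)=\Theta(\log\alpha)$ in our range, Theorem 3 follows.

If a cost bound is given, we can replace $K^p$ by $\mathbf C$ and use a single phase. The result is $(O(\nu^2),O(\log\nu))$-competitive. Thus (4) is tight when computation is unrestricted, and the restriction to polynomial time in Theorem 1(c) is necessary.

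## 6 Conclusion and Future Work

With a cost bound, the congestion in Cover-SetReq need not depend on the number of facilities. Without one it must, even for unit costs. Two gaps remain. First, we do not know whether an algorithm with a cost bound and unrestricted computation can achieve cost $O(\sqrt n)$ and congestion $O(\log n)$ simultaneously. Theorem 1 achieves this only for requests of bounded size. Second, we have proved Theorem 3 tight only for $\alpha\ge8\nu^3$, and we leave smaller cost ratios open.

## A An algorithm with poly-logarithmic cost

We prove Theorem 2 by combining our weights and diversion with entropic regularization [7] and threshold rounding in the style of [3, 6]. Scale so that $\mathbf C=1$. Construct the reserves, tickets and weights of Section 2, but no base.

**The Fractional Solution.** Let $\mathcal P_i\subseteq[0,1]^m$ be the polytope of fractional covers of $R_i$. We choose $y_i\in\mathcal P_i$ online, and write
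$$p_j^{(i)}=\max\{1/m,y_{1j},\dots,y_{ij}\},\qquad \ell_j^{(i)}=\sum_{i'\le i}\frac{y_{i'j}}{t_j},\qquad x_j^{(i)}=p_j^{(i)}+\ell_j^{(i)}.$$
Omitted superscripts denote final values. With $\ln^+z=\ln\max\{z,1\}$, define
$$g_{ij}(y)=c_j\ln^+\frac{y}{p_j^{(i-1)}}+\frac{\mu_j}{t_j}\exp\left(\frac{\ell_j^{(i-1)}+y/t_j}{2}\right).$$
Choose $y_i$ so that
$$\sum_jg_{ij}(y_{ij})(y_{ij}-z_j)\le1/k\qquad\text{for all }z\in\mathcal P_i.\tag{5}$$
A minimizer of the convex function $\sum_j\int_0^{y_j}g_{ij}$ over $\mathcal P_i$ satisfies (5).

▶ **Lemma 16.** *Let $G=\sum_j\mu_j(e^{\ell_j/2}-1)$. Then $\sum_jc_jp_j+G\le\ln m+4$. Consequently, $\sum_jc_jx_j=O(\log m)$.*

**Proof.** We have $y\ln^+(y/p)\ge\max\{y-p,0\}$, and $(b-a)e^{b/2}\ge2(e^{b/2}-e^{a/2})$ for $b\ge a$. Therefore
$$\sum_{i,j}g_{ij}(y_{ij})y_{ij}\ge\sum_jc_jp_j-1+2G.$$
Let $z_i$ be the indicator vector of the cover that OPT uses for $R_i$. The logarithm in $g_{ij}(y_{ij})$ equals $\ln(p_j^{(i)}/p_j^{(i-1)})$, and these terms sum over $i$ to at most $\ln m$. Since OPT uses $j$ at most $t_j$ times,
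$$\sum_{i,j}g_{ij}(y_{ij})z_{ij}\le\sum_{j\in\mathrm{OPT}}\big(c_j\ln m+\mu_je^{\ell_j/2}\big)\le\ln m+G+2.$$
Summing (5) over $i$ gives the first claim. The second follows from $c_j\ell_j\le2\mu_j(e^{\ell_j/2}-1)$. ◀

Applied to the preceding requests, the lemma shows that each $g_{ij}$ is $O(m)$-Lipschitz on $[0,1]$. The Frank–Wolfe method [11] therefore achieves (5) by solving polynomially many linear programs.

**Rounding.** Let $\Gamma=8\ln(kmn^2)$ and $q_{ij}=\min\{1,\Gamma x_j^{(i)}\}$. Draw independent uniform thresholds $\theta_j\in[0,1]$, and open $j$ as soon as $\theta_j\le q_{ij}$. The family $O$ opened in this way has $\mathbb E[c(O)]=O(\Gamma\log m)$.

Set $\hat y_{ij}=y_{ij}/q_{ij}$ if $\theta_j\le q_{ij}$, and $\hat y_{ij}=0$ otherwise. For all thresholds,
$$\sum_i\frac{\hat y_{ij}}{t_j}\le\ell_j+\frac1\Gamma\sum_{i:\,q_{ij}<1}\frac{x_j^{(i)}-x_j^{(i-1)}}{x_j^{(i)}}\le\ell_j+\frac{\ln m}{\Gamma}\le\ell_j+1.\tag{6}$$
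Each $\hat y_{ij}$ has mean $y_{ij}$, and is either deterministic or at most $1/\Gamma$. By a Chernoff bound, a fixed $u\in R_i$ has coverage $\sum_{j:u\in S_j}\hat y_{ij}<1/2$ with probability at most $e^{-\Gamma/8}$.

If all resources of $R_i$ have coverage at least $1/2$, sample each $j$ independently with probability $\min\{1,2\ln(2n)\hat y_{ij}\}$. The sample covers $R_i$ with probability at least $1/2$. Make up to $\lceil\log_2(kn)\rceil$ attempts, and select the first successful sample in shared mode. Given the thresholds, $j$ is selected with probability at most $4\ln(2n)\hat y_{ij}$. The probability that some request gets no cover, through low coverage or failed attempts, is at most $2/n$.

Apply diversion with $A=1+1/(8\ln(2n))$ and with $\Lambda=O(\log^2n)$ given by (2). If a request gets no cover, or its cover would raise $\Phi$ above $9n$, *switch*: hand this request and all later ones to a fresh copy of the algorithm of Theorem 1(a).

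**Proof of Theorem 2.** Before a switch, Lemma 8 applies and the congestion is at most $\Lambda+1$. A switch adds $O(\log^2n)$ to the congestion and at most $33\sqrt n$ to the cost.

To bound the probability of a switch, consider the process that never switches and skips requests that get no cover. Given the thresholds, its selections for different requests are independent. By Bernoulli's inequality and (6),
$$\mathbb E\big[A^{L_j}\mid\theta\big]\le\prod_i\left(1+4\ln(2n)\,\hat y_{ij}\frac{A-1}{t_j}\right)\le e^{(\ell_j+1)/2}\le2e^{\ell_j/2}.$$
Since $L_j=0$ for $j\notin O$, Lemmas 4 and 16 give
$$\mathbb E[\Phi]\le2G+2\,\mathbb E[\mu(O)]=O(\Gamma\log m).$$
A switch thus has probability at most $2/n+\mathbb E[\Phi]/(9n)=O(\Gamma\log m/n)$. The expected total cost is $O(\Gamma\log m)=O(\log m\log(kmn))$. ◀
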